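# Well-posedness of Bayesian inverse problems without comparing normalization constants

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the well-posedness theorem of Cotter, Dashti, Robinson and Stuart. The theorem concerns a Gaussian prior and a non-negative, polynomially bounded potential which is locally Lipschitz in the data, with a polynomially bounded constant. It asserts that the posterior is locally Lipschitz in the data in the Hellinger metric, and that expectations of polynomially bounded functions are continuous in the data. The usual proof perturbs the likelihood and the normalization constant separately. We show instead that the Cauchy–Schwarz bound on expectations, which is needed for the second assertion anyway, also gives the first when it is applied to the difference of the potentials. One scalar inequality is required, and the normalization constants cancel. A ratio test replaces the Fernique theorem, so the proof is self-contained. For finite-dimensional data with non-degenerate additive Gaussian noise, the same estimate gives an explicit local Lipschitz constant for every prior and every measurable observation operator.

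## 1. Introduction

Observations are never exact, so a method for recovering a function from them should respond stably to small changes in the data. In the Bayesian approach the unknown $x$ carries a prior measure $\mu_0$, and the data $y\in\mathbb R^m$ enter through a potential $\Phi$, the negative log-likelihood. The solution is the posterior measure $\mu^y$ given by

$$
\frac{d\mu^y}{d\mu_0}(x)=\frac{1}{Z(y)}\exp(-\Phi(x;y)),\qquad Z(y)=\int \exp(-\Phi(x;y))\,d\mu_0(x). \tag{1.1}
$$

The central stability result of Cotter, Dashti, Robinson and Stuart is theorem 2.5 of [3]. For a Gaussian prior, and under polynomial bounds on $\Phi\ge0$ and on its local Lipschitz constant in $y$, it states that (a) $\mu^y$ is locally Lipschitz in $y$ in the Hellinger metric, and (b) posterior expectations of polynomially bounded functions are continuous in $y$. Our purpose is to prove this theorem more simply, under the same hypotheses. The separate results of [3] on Bayes' formula and on MAP estimators are not considered.

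The idea is as follows. Write $d$ for the Hellinger distance between $\mu^y$ and $\mu^{y'}$. One passes from (a) to (b) by noting that the two expectations of a function differ by at most a constant times $d$ times the size of the function. But $8d^2$ is itself at most the difference between the two expectations of one particular function, namely $\Delta=\Phi(\cdot;y')-\Phi(\cdot;y)$. Dividing by $d$ bounds $d$ by the size of $\Delta$, and this is (a).

### 1.1. Literature in Bayesian well-posedness

The proof in [3] has six ingredients:

1. a lower bound on $Z$, from the positivity of Gaussian measures on balls;
2. the Fernique theorem;
3. a Lipschitz estimate for the unnormalized function $\exp(-\Phi/2)$;
4. Lipschitz estimates for $Z$ and for $Z^{-1/2}$;
5. a splitting of the Hellinger distance into two terms, controlled by 3 and 4;
6. the Cauchy–Schwarz bound on differences of expectations.

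This scheme is followed by Stuart [14], by Dashti and Stuart [6] and by Sprungk [13, theorem 5], and it remains in use [7]. Sprungk obtains the lower bound on $Z$ from Jensen's inequality. Cvetković and Lie [5] prove upper and lower bounds in which the normalization constants are kept explicit. Latz [12] and Gimperlein and Oberguggenberger [9] work under weaker hypotheses, but conclude continuity without a Lipschitz bound.

The shortest variant known to us condenses 4 and 5 into the inequality

$$
\Big\|\frac{a}{\|a\|}-\frac{b}{\|b\|}\Big\|\le \frac{2\|a-b\|}{\|a\|}
$$

for the square roots $a,b$ of the unnormalized densities. Bounds of this type are used in work on density surrogates [4, 15]. The inequality is proved by the same splitting, and ingredients 1, 2, 3 and 6 are still needed.

All these proofs are fairly short, so the saving here is in steps rather than pages. We remove 3, 4 and 5, using in their place the inequality $\tanh t\le t$ for $t\ge0$ and a second application of 6. Ingredient 1 becomes the remark that a positive function has a positive integral, and 2 is replaced by a few lines proved from the definition of a Gaussian measure. The resulting estimate involves posterior rather than prior moments, and can be much sharper; see section 3.

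### 1.2. Literature on the tools

The quantity through which we pass is the symmetrized relative entropy of Jeffreys [10], and its comparison with the Hellinger distance is classical. That normalization constants drop out of it is familiar in the study of Gibbs measures; see, for example, [1].

The closest argument known to us is that of Bousquet and Elisseeff [2] for learning with relative entropy regularization and bounded loss. They bound the symmetrized entropy from below by the square of the total variation distance and from above by its first power, and then divide. We adapt this device to the Hellinger distance and to unbounded potentials. In inverse problems, Yan and Zhang [16] have bounded both the relative entropy and the Hellinger distance between exact and surrogate posteriors.

Our moment lemma is a pared-down form of Fernique's rotation argument [8]. The use of Jensen's inequality in section 3 is borrowed from empirical Bayes theory; see [11].

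### 1.3. Outline of the paper

Section 2 states and proves the theorem. Section 3, which is not needed for that proof, applies the main estimate to Gaussian observational noise, as arises in data assimilation. The appendix, section 4, contains the moment lemma.

## 2. Stability of the posterior on function space

### 2.1. Setting

Let $(X,\|\cdot\|_X)$ be a Banach space. We equip it with a $\sigma$-algebra which is generated by a family of linear functionals and for which the norm is measurable. A probability measure on $X$ is *Gaussian* if any finitely many of these functionals are jointly Gaussian. It need not be centred or non-degenerate. This covers Gaussian Borel measures on a separable space $X$. It also covers the restriction of a Gaussian measure on a separable Hilbert space to a Borel subspace $X$ of full measure with Borel norm.

Throughout, $\Phi(\cdot;y)$ is measurable for each $y$. The following are conditions (i) and (iii) of assumption 2.4 in [3].

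**Assumption 2.1.** *There are $p>0$ and $q\ge0$ and, for each $r>0$, constants $K_1(r),K_3(r)>0$ such that, whenever $x\in X$ and $|y|,|y'|<r$,*

$$
0\le \Phi(x;y)\le K_1(1+\|x\|_X^p), \tag{2.1}
$$

$$
|\Phi(x;y)-\Phi(x;y')|\le K_3(1+\|x\|_X^q)\,|y-y'|. \tag{2.2}
$$

We write $\mathbb E^y$ for expectation under $\mu^y$, and $\|\cdot\|_2$ for the norm in $L^2(\mu_0)$, whether scalar or vector valued. The Hellinger distance is

$$
d_{\rm Hell}(\mu^y,\mu^{y'})=\frac1{\sqrt2}\,\Big\|\sqrt{d\mu^y/d\mu_0}-\sqrt{d\mu^{y'}/d\mu_0}\Big\|_2 .
$$

A function $f$ from $X$ into a Banach space $F$ is *polynomially bounded* if it is strongly measurable and $\|f(x)\|_F\le c(1+\|x\|_X^k)$ for some $c,k\ge0$.

### 2.2. The well-posedness theorem

**Theorem 2.2.** *Let $\mu_0$ be a Gaussian measure on $X$ and let assumption 2.1 hold. Then (1.1) defines a probability measure for every $y$, and for every $r>0$ there is $C=C(r)$ such that*

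$$
d_{\rm Hell}(\mu^y,\mu^{y'})\le C|y-y'|\qquad\text{whenever } |y|,|y'|\le r .
$$

*For every polynomially bounded $f$, the map $y\mapsto\mathbb E^yf$ is Lipschitz on $\{|y|\le r\}$. In particular, so are the posterior mean and covariance operator.*

**Proof.** Fix $|y|,|y'|\le r$ and evaluate $K_1,K_3$ at $r+1$. By (2.1), both $Z(y)$ and $Z(y')$ lie in $[z,1]$, where

$$
z:=\int \exp\big(-K_1(1+\|x\|_X^p)\big)\,d\mu_0(x)>0 .
$$

So the two posteriors are well defined. Write their densities with respect to $\mu_0$ as $u^2$ and $v^2$, with $0<u,v\le z^{-1/2}$, and put $\delta=\|u-v\|_2=\sqrt2\,d_{\rm Hell}(\mu^y,\mu^{y'})$.

A polynomially bounded $f$ is in $L^2(\mu_0)$ by lemma 4.1, and the Cauchy–Schwarz inequality gives

$$
\|\mathbb E^yf-\mathbb E^{y'}f\|_F=\Big\|\int (u-v)(u+v)f\,d\mu_0\Big\|_F\le \delta\,\|(u+v)f\|_2 . \tag{2.3}
$$

Let $\Delta=\Phi(\cdot;y')-\Phi(\cdot;y)$, which is polynomially bounded, and let $h=\log(u^2/v^2)$. Since $(u-v)/(u+v)=\tanh(h/4)$, and $u^2-v^2$ has the sign of $h$,

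$$
(u-v)^2=(u^2-v^2)\tanh(h/4)\le \tfrac14(u^2-v^2)\,h .
$$

Now $h-\Delta$ is constant, and $u^2-v^2$ has integral zero. Integrating, and using (2.3) with $f=\Delta$, we find

$$
4\delta^2\le \mathbb E^y\Delta-\mathbb E^{y'}\Delta\le\delta\,\|(u+v)\Delta\|_2 . \tag{2.4}
$$

Hence, by (2.2),

$$
\delta\le\tfrac14\|(u+v)\Delta\|_2\le \frac{K_3}{2\sqrt z}\,\big\|1+\|x\|_X^q\big\|_2\,|y-y'| . \tag{2.5}
$$

This is the first assertion. The second follows on inserting (2.5) into (2.3), since $\|(u+v)f\|_2\le 2z^{-1/2}\|f\|_2$. For the mean take $f(x)=x$. For the covariance $\mathbb E^y(x\otimes x)-\mathbb E^yx\otimes\mathbb E^yx$ take also $f(x)=x\otimes x$, whose norm is $\|x\|_X^2$.¹ $\square$

¹ If $X$ is not separable, the mean and covariance are understood as forms on the measurable linear functionals. Take $f=\ell$ and $f=\ell\ell'$ for such functionals of norm at most one. The bounds are uniform in $\ell,\ell'$, and so give Lipschitz continuity in norm.

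**Remark 2.3.** The first inequality in (2.5) uses no property of the prior and no bound on $\Phi$. It holds for any real-valued potential with $Z(y),Z(y')\in(0,\infty)$, provided that $\Delta$ is square integrable under both posteriors. In that generality it gives

$$
d_{\rm Hell}(\mu^y,\mu^{y'})\le\frac{1}{4\sqrt2}\Big((\mathbb E^y\Delta^2)^{1/2}+(\mathbb E^{y'}\Delta^2)^{1/2}\Big). \tag{2.6}
$$

Gaussianity enters theorem 2.2 only through the finiteness of the moments of $\|x\|_X$.

## 3. Data assimilation with Gaussian noise

In the applications of [3] the data are the values of an observation operator $\mathcal G$, corrupted by $\mathcal N(0,\Sigma)$ noise with $\Sigma$ positive definite. With $|\cdot|_\Sigma=|\Sigma^{-1/2}\cdot|$, the potential is

$$
\Phi(x;y)=\tfrac12|y-\mathcal G(x)|_\Sigma^2. \tag{3.1}
$$

Here the posterior moments in (2.6) can be bounded without any growth condition on $\mathcal G$.

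**Theorem 3.1.** *Let $\mu_0$ be a probability measure on any measurable space $X$, let $\mathcal G:X\to\mathbb R^m$ be measurable, and let $\Phi$ be given by (3.1). Choose $R\ge0$ with $\mu_0(|\mathcal G|_\Sigma\le R)\ge\frac12$. Then*

$$
d_{\rm Hell}(\mu^y,\mu^{y'})\le(1+r+R)\,|y-y'|_\Sigma\qquad\text{whenever } |y|_\Sigma,|y'|_\Sigma\le r .
$$

**Proof.** The choice of $R$ gives $1\ge Z(y)\ge\frac12\exp(-\frac12(r+R)^2)$. By Jensen's inequality,

$$
\mathbb E^y|y-\mathcal G|_\Sigma^2=2\,\mathbb E^y\Phi(\cdot;y)\le2\log\mathbb E^y e^{\Phi(\cdot;y)}=-2\log Z(y)\le (r+R)^2+2\log2=:S^2 .
$$

Expanding the square in (3.1) and using $\frac12|y-y'|_\Sigma\le r$, we have

$$
|\Delta|\le|y-y'|_\Sigma\big(|y-\mathcal G|_\Sigma+r\big).
$$

As $r\le S$, it follows that $(\mathbb E^y\Delta^2)^{1/2}\le2S|y-y'|_\Sigma$. By symmetry the same bound holds under $\mathbb E^{y'}$. Then (2.6) gives the result, because $S/\sqrt2\le1+r+R$. $\square$

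**Remark 3.2.** Linear growth in $r+R$ cannot be improved. Take $X=\mathbb R$, $\mathcal G(x)=x$ and $\Sigma=1$, and let the prior have equal atoms at $r\pm D$, where $r>0$ and $D=r+R$. Then

$$
d_{\rm Hell}(\mu^{r-t},\mu^{r})^2=1-\frac{\cosh(tD/2)}{\sqrt{\cosh(tD)}}\sim\frac{t^2D^2}{8}\qquad\text{as }t\downarrow0 .
$$

By contrast, $Z(r)=\exp(-D^2/2)$ in this example, so a Lipschitz constant containing a negative power of $Z$ is exponentially large in $D^2$.

The four Navier–Stokes problems of [3], with Eulerian or Lagrangian data and with or without model error, all have potentials of the form (3.1). Their observation operators must be measurable for the posterior to be defined. This is deduced in [3] from continuity, and we do not reprove it. Given measurability, theorem 3.1 yields Hellinger well-posedness without the growth estimates in lemmas 3.1, 3.5, 3.9 and 3.12 of that paper. Since the priors there are Gaussian, (2.3) and lemma 4.1 then give local Lipschitz continuity of the expectations of polynomially bounded functions.

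## 4. Appendix: Moments of Gaussian measures

Some integrability of the prior is unavoidable: even for $\Phi=0$, theorem 2.2 asserts that all polynomial moments exist. Nothing more than this is needed. We use three independent samples, rather than Fernique's two, so that the measure need not be centred.

**Lemma 4.1.** *If $\mu_0$ is a Gaussian measure on $X$, then $\int\|x\|_X^k\,d\mu_0<\infty$ for every $k\ge0$.*

**Proof.** Let $T(t)=\mu_0(\|x\|_X>t)$. Take independent $x_1,x_2,x_3$ with law $\mu_0$ and set $\xi_i=\frac23(x_1+x_2+x_3)-x_i$. The $3\times3$ matrix of this map is orthogonal and fixes $(1,1,1)$. It therefore preserves the means and covariances of the generating functionals, and so the $\xi_i$ are also independent with law $\mu_0$.

If $\|x_1\|_X>3t$ and $\|x_2\|_X,\|x_3\|_X\le t$, the triangle inequality gives $\|\xi_2\|_X,\|\xi_3\|_X>t$. Thus

$$
T(3t)\,(1-T(t))^2\le T(t)^2 .
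$$

Since $T(t)\to0$, we have $T(3t)\le3^{-k-1}T(t)$ for all large $t$. By the ratio test,

$$
\int\|x\|_X^k\,d\mu_0\le1+\sum_{n\ge0}3^{k(n+1)}\,T(3^n)<\infty. \qquad\square
$$

## 5. Conclusions

Both assertions of the well-posedness theorem of [3] follow from the single bound (2.3). Applied to the difference of the potentials it controls the Hellinger distance, and applied to any other polynomially bounded function it then controls the expectation. The normalization constants are bounded below but never compared, and the only property of the Gaussian prior that is used is proved in lemma 4.1.

The intermediate estimate (2.6) measures the perturbation under the two posteriors. For additive Gaussian noise in $\mathbb R^m$ this gives the explicit constant of theorem 3.1. The derivation of (2.6) does not depend on how the second potential arises, so it applies equally to numerical approximations of the forward model, whenever the error in the potential is square integrable under both posteriors.

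## References

[1] Aminian G, Bu Y, Toni L, Rodrigues M R D and Wornell G 2021 Characterizing the generalization error of Gibbs algorithm with symmetrized KL information arXiv:2107.13656

[2] Bousquet O and Elisseeff A 2002 Stability and generalization *J. Mach. Learn. Res.* **2** 499–526

[3] Cotter S L, Dashti M, Robinson J C and Stuart A M 2009 Bayesian inverse problems for functions and applications to fluid mechanics *Inverse Problems* **25** 115008

[4] Cui T and Dolgov S 2022 Deep composition of tensor-trains using squared inverse Rosenblatt transports *Found. Comput. Math.* **22** 1863–922

[5] Cvetković N and Lie H C 2025 Upper and lower bounds for local Lipschitz stability of Bayesian posteriors arXiv:2505.23541

[6] Dashti M and Stuart A M 2017 The Bayesian approach to inverse problems *Handbook of Uncertainty Quantification* (Cham: Springer) pp 311–428

[7] Duong D-L 2026 Bayesian inverse problems and epidemic-threshold uncertainty for a heterogeneous SIS reaction-diffusion model arXiv:2611.14468

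[8] Fernique X 1970 Intégrabilité des vecteurs gaussiens *C. R. Acad. Sci. Paris Sér. A-B* **270** A1698–9

[9] Gimperlein H and Oberguggenberger M 2026 A pedestrian's approach to Bayesian methods for inverse problems arXiv:2610.18468

[10] Jeffreys H 1946 An invariant form for the prior probability in estimation problems *Proc. R. Soc. A* **186** 453–61

[11] Jiang W and Zhang C-H 2009 General maximum likelihood empirical Bayes estimation of normal means *Ann. Stat.* **37** 1647–84

[12] Latz J 2020 On the well-posedness of Bayesian inverse problems *SIAM/ASA J. Uncertain. Quantif.* **8** 451–82

[13] Sprungk B 2020 On the local Lipschitz stability of Bayesian inverse problems *Inverse Problems* **36** 055015

[14] Stuart A M 2010 Inverse problems: a Bayesian perspective *Acta Numer.* **19** 451–559

[15] Westermann J and Zech J 2023 Measure transport via polynomial density surrogates arXiv:2311.04172

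[16] Yan L and Zhang Y-X 2017 Convergence analysis of surrogate-based methods for Bayesian inverse problems *Inverse Problems* **33** 125001
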